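# An Optimal Subquadratic Sampling Algorithm for Elastic Net Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic net subspace clustering (EnSC) represents each of $N$ points by the others, and its solvers examine all pairs of points. They also slow down as the affinity graph becomes denser, so connectedness appears to conflict with scalability. We show that density in fact makes subquadratic computation possible. Suppose that each point spreads its weight about evenly over $s$ neighbors, inside an oracle region of angular radius $\theta$. For fixed parameters and accuracy, the affinity of the full dataset can then be approximated in time $N^2\theta/\sqrt{s}$, up to logarithms and powers of the dimension. No random model for the data is needed. The algorithm subsamples the dictionary and rescales the $\ell_2$ penalty. Under the Orthogonal Vectors Hypothesis, no algorithm has a better exponent. Under the same hypothesis, finding the EnSC clusters takes nearly quadratic time even when the known subspace-preserving condition holds with a large margin.

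## 1. Introduction

Images of faces, trajectories of moving objects and many other datasets lie near a union of low-dimensional subspaces. Subspace clustering seeks the partition of such data by subspace. A widely used approach regresses each point on all the others and applies spectral clustering to the graph of coefficients.

**Prior Work.** Sparse subspace clustering [9] regularizes the regression with the $\ell_1$ norm, and least squares regression [13] uses the squared $\ell_2$ norm. You, Li, Robinson and Vidal [18] analyzed the mixture of the two, EnSC. They showed that the support of a solution consists of the atoms in a pair of spherical caps, called the *oracle region*. From this they derived a subspace-preserving condition and an active-set solver, ORGEN. Each ORGEN iteration scans the dictionary, so the whole affinity costs $\Omega(N^2)$. In their experiments the cost grows as solutions become denser.

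Faster methods change what is computed. Some use landmarks or a subset of the data [6, 16, 14, 11], and others learn or factorize the affinity [19, 15]. Several have their own correctness guarantees. To our knowledge, none comes with a bound on its distance from the EnSC affinity of the full dataset. This leaves open whether the loss of accuracy that [18] attributes to sampling is necessary.

**Paper Contributions.** We determine how the cost of approximating EnSC depends on the geometry of its oracle regions. Suppose that each representation has at most $S$ nonzero entries, that no entry carries more than a $1/s$ share of its weight, and that its oracle region has radius at most $\theta$.

1. We prove a sampling theorem for the elastic net. It yields an approximation of the affinity in time
$$N^2\Big(\frac{S}{s^2}+\frac{\theta\sqrt S}{s}\Big),$$
up to logarithms and powers of the dimension, for fixed parameters and accuracy.

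2. We prove a conditional lower bound with the same exponent whenever $\theta\ge\sqrt S/s$. For evenly spread representations, the cost ranges from $N^2/s$ for the smallest oracle regions to $N^2/\sqrt s$ for the largest. If only $s=N^\sigma$ is prescribed, the optimal exponent is $\min\{2,\,5/2-\sigma\}$.

3. We show that the subspace-preserving condition of [18] does not permit truly subquadratic clustering, even with a polylogarithmic margin.

## 2. Elastic Net: Geometry and a Sampling Algorithm

Let $b$ and the columns $a_1,\dots,a_N$ of $A$ be unit vectors in $\mathbb R^D$. Let $0<\lambda<1$ and $\gamma>\lambda$; for $\gamma\le\lambda$ the solution below is zero. Put
$$\bar\lambda=1-\lambda,\qquad \alpha=\gamma/\lambda,\qquad \beta=\gamma/\bar\lambda .$$
The elastic net solution $c^*$ minimizes
$$f(c)=\lambda\|c\|_1+\frac{\bar\lambda}{2}\|c\|_2^2+\frac\gamma2\|b-Ac\|_2^2 .$$
Let $\mathcal T_\lambda$ denote soft thresholding. By [18, Lemma A.1], $c^*$ is characterized by
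$$\bar\lambda c^*=\mathcal T_\lambda(A^\top\delta),\qquad \delta=\gamma(b-Ac^*). \tag{1}$$
The vector $\delta$ is the *oracle point*. The oracle region is the set of unit vectors $a$ with $|a^\top\delta|>\lambda$, and its angular radius is $\arccos(\lambda/\|\delta\|)$. Adding atoms outside this region leaves the solution unchanged. If some added atom lies inside it, then some added atom receives a nonzero coefficient [18, Propositions 2.1 and 2.2].

Unmarked norms are Euclidean. The notation $\tilde O$ hides polylogarithmic factors in $N$, $D$, $\gamma$, $1/\lambda$, $1/\bar\lambda$, and the reciprocals of sampling rates, accuracies and failure probabilities.

### 2.1. Spread solutions

**Definition 2.1 (Spread solution).** A nonzero solution $c^*$ is *$(s,S,\theta)$-spread* if
$$\|c^*\|_1\ge s\|c^*\|_\infty,\qquad \|c^*\|_0\le S,$$
and its oracle region has angular radius at most $\theta$.

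Necessarily $s\le S$. The next result shows that a well-sampled neighborhood forces a spread solution, whatever the rest of the dictionary is.

**Proposition 2.1.** *Fix $\lambda$ and $\gamma$. Suppose that $m$ atoms lie within distance $m^{-1/2}$ of $b$, where $m$ is sufficiently large. Then $\|c^*\|_1=\Theta(1)$ and $\|c^*\|_\infty=O(1/m)$. The oracle region has radius $O(m^{-1/2})$ and lies within distance $O(m^{-1/2})$ of $\pm b$.*

### 2.2. A sampling algorithm

> **Algorithm 1: Sampled elastic net**
>
> **Input:** $A,b,\lambda,\gamma$ and a rate $p\in(0,1]$.
>
> 1. Put each index in $R$ independently with probability $p$.
> 2. Among vectors supported on $R$, find the minimizer $\tilde c$ of
> $$\lambda\|c\|_1+\frac{p\bar\lambda}{2}\|c\|_2^2+\frac\gamma2\|b-Ac\|_2^2 .$$
>
> **Output:** $\tilde c$ and $\tilde\delta=\gamma(b-A\tilde c)$.

We compare $\tilde c$ with the vector that one would get by solving the full problem and sparsifying afterwards:
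$$c^\circ_j=c_j^*/p\ \text{ for } j\in R,\qquad c^\circ_j=0\ \text{ otherwise}.$$
Note that $\mathbb E\,c^\circ=c^*$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $c^*$ be $(s,S,\theta)$-spread, and let the atoms in its support span at most $d$ dimensions. For $\varepsilon,\xi\in(0,1)$ put $\Lambda=d\ln(S+1)+\ln(2/\xi)$. If*
$$p\ \ge\ C\Lambda\left(\frac{\alpha^2S\ln(2S)}{\varepsilon^2s^2}+\frac{\alpha\theta\sqrt{\beta S}}{\varepsilon s}\right), \tag{2}$$
*then with probability at least $1-\xi$,*
$$\|\tilde c-c^\circ\|_1\le\varepsilon\|c^*\|_1,\qquad \big|\|c^\circ\|_1-\|c^*\|_1\big|\le\varepsilon\|c^*\|_1,\qquad \|\tilde\delta-\delta\|\le\varepsilon\|\delta\|.$$

If the right side of (2) exceeds one, we take $p=1$, for which the conclusions are trivial. The theorem assumes no incoherence and no margin: any number of atoms may lie on the boundary of the oracle region.

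The second term of (2) has a geometric meaning. A sample can miss about $1/p$ special atoms. For fixed parameters, their absence can move the oracle point sideways by about $\theta/(ps)$. Section 4 shows that a sideways move of about $S^{-1/2}$ can redistribute a constant share of the weight.

Step 2 can be carried out in time nearly linear in the sample size.

**Lemma 2.1.** *For any $\varepsilon'\in(0,1)$, in time $\tilde O(|R|D+D^{2.5})$ and with probability at least $1-\xi$, one can find $\delta'$ such that $\|\delta'-\tilde\delta\|\le\varepsilon'$ and the vector $c'=\mathcal T_\lambda(A_R^\top\delta')/(p\bar\lambda)$, extended by zeros, satisfies $\|c'-\tilde c\|_1\le\varepsilon'$.*

## 3. Subquadratic Elastic Net Subspace Clustering

Let $x_1,\dots,x_N\in\mathbb R^D$ be unit vectors. Let $c_j^*$ and $\delta_j$ be the solution and the oracle point for $b=x_j$, with the other points as dictionary. The EnSC graph joins $j$ to the support of $c_j^*$. We describe its weights by the probability vectors $P_j=|c_j^*|/\|c_j^*\|_1$.

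### 3.1. Approximating the affinity

**Definition 3.1 (Escape).** The escape of a nonempty set $U$ of points is
$$\phi(U)=\frac1{|U|}\sum_{j\in U}\sum_{i\notin U}P_j(i).$$

This quantity expresses both goals of EnSC. The affinity is subspace preserving exactly when every true cluster has escape zero. A cluster is well connected when its small subsets have large escape.

We run Algorithm 1 independently for every point, using Lemma 2.1 for step 2. Normalizing the absolute values of the outputs gives probability vectors $\tilde P_j$, chosen arbitrarily if an output is zero. Their escapes are denoted by $\tilde\phi$. Write $\mu(v,w)=|v^\top w|/(\|v\|\|w\|)$.

**Theorem 3.1.** *Suppose that every $c_j^*$ is $(s,S,\theta)$-spread, has $\|c_j^*\|_1\ge1/N$, and is supported on points spanning at most $d$ dimensions. Given $s,S,\theta,d$ and $\varepsilon\in(0,1)$, this procedure can be run in expected time*
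$$\tilde O\left(N^2Dd\Big(\frac{\alpha^2S}{\varepsilon^2s^2}+\frac{\alpha\theta\sqrt{\beta S}}{\varepsilon s}\Big)+ND^{2.5}\right)$$
*with the following guarantees.*

*(a) For every $j$, the total variation distance between $\mathbb E\tilde P_j$ and $P_j$ is at most $\varepsilon$.*

*Moreover, with probability at least $1-1/N$:*

*(b) $|\tilde\phi(U)-\phi(U)|\le\varepsilon$ for all nonempty sets $U$ simultaneously.*

*(c) $\tilde P_j(i)=0$ whenever $\mu(x_i,\delta_j)\le\lambda/\|\delta_j\|-\varepsilon$.*

One can always take $d=D$. For a subspace-preserving affinity, one can take $d$ to be the largest subspace dimension.

### 3.2. Subspace-preserving and connected solutions

Suppose that each point lies in exactly one of the subspaces $\mathcal S_1,\dots,\mathcal S_n$. For $x_j\in\mathcal S_\ell$, let $\delta_j^\ell$ be its oracle point with only the other points of $\mathcal S_\ell$ as dictionary. Let $\kappa_j$ be the largest coherence of $\delta_j^\ell$ with these points. The condition of [18, Theorem 3.3] is
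$$\max_{x_i\notin\mathcal S_\ell}\mu(x_i,\delta_j^\ell)\ \le\ \frac{\kappa_j^2}{\kappa_j+\bar\lambda/\lambda}. \tag{3}$$
Its right side is at most $\lambda/\|\delta_j^\ell\|$ [18, Lemma C.2]. Hence (3) implies that $c_j^*$ is subspace preserving and that $\delta_j=\delta_j^\ell$.

**Corollary 3.1.** *In Theorem 3.1, suppose that (3) holds for every $j$ with additive slack $\varepsilon$. Then, with probability at least $1-1/N$, the computed graph has no edge between different subspaces. Suppose also that $\phi(U)>\varepsilon$ for every nonempty subset $U$ of a cluster containing at most half of that cluster. Then, on the same event, the components of the computed graph are exactly the clusters.*

**Remark 3.1.** Spread solutions arise in two natural settings.

* Fix $\lambda$, $\gamma$ and $\varepsilon$. Draw the points independently from a fixed mixture of densities, bounded above and below, on the unit spheres of subspaces of dimension $d\ge2$. Chernoff bounds and Proposition 2.1 give $s,S=\Theta(N^{2/(d+1)})$ and $\theta=O(s^{-1/2})$ with high probability, so $p=\tilde O(1/s)$. The sample may be drawn from any set known to contain the support. For fixed $D$, a grid supplies such sets of size $O(s)$, and the total time becomes $\tilde O(N)$.

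* For arbitrary data, (1) gives $\|c_j^*\|_\infty\le\beta$. If $\beta=O(1/N)$, $\alpha=O(1)$ and $\|c_j^*\|_1=\Omega(1)$, we may take $s=\Omega(N)$ and $S=N$. For fixed $\varepsilon$ the time is then $\tilde O(ND^{2.5})$.

## 4. Lower Bounds

We use the following standard hypothesis, which is implied by the randomized Strong Exponential Time Hypothesis [17].

**Orthogonal Vectors Hypothesis (OVH).** For every $\eta>0$ there is a constant $c$ such that no randomized algorithm decides in time $O(n^{2-\eta})$ whether two sets of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair, with one vector from each set.

### 4.1. Optimality of the sampling algorithm

**Theorem 4.1.** *Assume OVH. Fix $0<\lambda<1$, $\gamma>\lambda$ and $\eta>0$. Let*
$$s=N^\sigma,\quad S=N^{\sigma'},\quad \theta=N^{-\vartheta},\qquad 0<\sigma<\sigma'\le1,\quad 0\le\vartheta\le\sigma-\sigma'/2 .$$
*Consider datasets in which every $c_j^*$ is $(s,S,\theta)$-spread and $\|c_j^*\|_1=\Theta(1)$. No randomized algorithm running in time*
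$$N^{2-\eta}\,\frac{\theta\sqrt S}{s}\,D^{O(1)}$$
*can output, on all such datasets and for every $j$, an index whose law is within total variation distance $1/5$ of $P_j$. This holds already for $D=O(\log N)$.*

Theorem 3.1(a) solves this task. The restriction on $\vartheta$ says that $\theta\ge\sqrt S/s$, which is exactly when $\theta\sqrt S/s\ge S/s^2$. The two theorems therefore have matching exponents.

Letting $\sigma'$ approach $\sigma$ gives the cost $N^2\theta/\sqrt s$ for $s^{-1/2}\le\theta\le1$. This is the full range of radii for evenly spread solutions with $\|c^*\|_1=\Theta(1)$, since $\bar\lambda\|c^*\|_\infty\le\|\delta\|-\lambda$ forces $\theta=\Omega(S^{-1/2})$. Dropping the restrictions on $S$ and $\theta$ gives a threshold at $s=\sqrt N$.

**Corollary 4.1.** *Assume OVH, and fix $\lambda$, $\gamma$ and $\sigma\in(0,1)$. On datasets with $\|c_j^*\|_1\ge1/N$ and $P_j(i)\le N^{-\sigma}$ for all $i,j$, the optimal exponent of $N$ for this task is $\min\{2,\,5/2-\sigma\}$.*

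### 4.2. Separation without density

One might hope that well-separated subspaces make the final clusters easy to find, even when the affinity is hard to approximate. The next result rules this out.

**Theorem 4.2.** *Assume OVH and fix $\eta,B>0$. No randomized algorithm, given the data, $\lambda$ and $\gamma$, counts the components of the EnSC graph in time $N^{2-\eta}D^{O(1)}$. This holds even under all of the following promises:*

* *the data lie exactly in a union of subspaces;*
* *the components are exactly the true clusters;*
* *for every point, the left side of (3) is at most $(\log N)^{-B}$ times the right side.*

The hard instances have many subspaces, each containing few points.

## 5. Conclusion

The number of points in an oracle region and its radius govern the cost of approximating EnSC. Subsampling the dictionary and rescaling the $\ell_2$ penalty attains the optimal exponent under OVH.

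The results have limits. The algorithm needs the bounds $s,S,\theta,d$ as input and does not verify them. It gives no speedup for very sparse representations, such as those reported in the experiments of [18]. For unevenly spread solutions with $\theta<\sqrt S/s$, we have not proved a matching lower bound.

## Appendices

Appendix A proves the results on a single elastic net problem, and Appendix B those on the affinity. Appendix C proves the lower bounds. Appendix D identifies the earlier ideas that we use.

## A. Proofs for the Elastic Net

Write $L=\|c^*\|_1$ and $M=\|c^*\|_\infty$.

### A.1. Proof of Proposition 2.1

Spread total weight $1-\lambda/\gamma$ evenly over the $m$ nearby atoms. Their mean $\bar a$ satisfies $\|\bar a\|\le1$ and $b^\top\bar a\ge1-1/(2m)$. Hence
$$f(c^*)\le\lambda-\frac{\lambda^2}{2\gamma}+O(1/m).$$
By (1), $L\ge b^\top Ac^*=1-b^\top\delta/\gamma$. Therefore
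$$f(c^*)\ge\lambda L+\frac{\|\delta\|^2}{2\gamma}\ge\lambda-\frac{\lambda^2}{2\gamma}+\frac{\|\delta-\lambda b\|^2}{2\gamma}.$$
It follows that $\|\delta-\lambda b\|=O(m^{-1/2})$ and $L=\Theta(1)$.

One of the nearby atoms, say $a$, has a coefficient of magnitude at most $L/m$. Thus $a^\top\delta\le\lambda+O(1/m)$, and
$$b^\top\delta=a^\top\delta+\lambda(1-a^\top b)+(b-a)^\top(\delta-\lambda b)\le\lambda+O(1/m).$$
Consequently
$$\|\delta\|^2=\|\delta-\lambda b\|^2+2\lambda b^\top\delta-\lambda^2\le\lambda^2+O(1/m).$$
This bounds the radius by $O(m^{-1/2})$ and gives $\bar\lambda M\le\|\delta\|-\lambda=O(1/m)$. The centers $\pm\delta/\|\delta\|$ of the two caps are within $O(m^{-1/2})$ of $\pm b$. ∎

### A.2. Proof of Theorem 2.1

Let $T$ be the support of $c^*$ and put $k=8\Lambda/p$. For large $C$, condition (2) gives
$$1\le k\le \frac{s^2}{64S}\le \frac{s}{64}.$$
Define
$$e=\tilde c-c^\circ,\qquad g=A(c^*-c^\circ),\qquad h=\tilde\delta-\delta=\gamma(g-Ae).$$

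**Step 1: the sampling event.** Let $\mathcal Q$ be the family of sets $\{j\in T:c_j^*a_j^\top v>1\}$, where $v\in\mathbb R^D$. Shrinking $v$ slightly shows that each such set comes from an open cell of an arrangement of at most $S$ hyperplanes in dimension at most $d$. Thus $|\mathcal Q|\le(S+1)^d$.

Fix $Q\in\mathcal Q$, and put $Z=|Q\cap R|$ and $\Delta=\big|Z-p|Q|\big|$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
$$\Delta\le\sqrt{2\Lambda p|Q|}+\Lambda\le\sqrt{2\Lambda Z}+\Delta/2+2\Lambda .$$
Write $\hat n(Q)=|Q\cap R|/p$. A union bound shows that, with probability at least $1-\xi$,
$$\big||Q|-\hat n(Q)\big|\le\sqrt{k\hat n(Q)}+k\qquad\text{for all }Q\in\mathcal Q. \tag{A.1}$$
The rest of the proof is deterministic on this event.

On $T$ we have $c_j^*a_j^\top\delta=|c_j^*|(\lambda+\bar\lambda|c_j^*|)$. Taking $v$ proportional to $\delta$ shows that $\mathcal Q$ contains $T$ and all the sets $\{j:|c_j^*|>x\}$ with $x>0$. Hence $\hat n(T)\le2S+3k\le5S$.

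Integrate (A.1) over the level sets of $|c_j^*|$, and over those of $\pm c_j^*a_j^\top v$ for unit vectors $v$. This gives
$$\big|\|c^\circ\|_1-L\big|\le4M\sqrt{Sk},\qquad \|g\|\le7M\sqrt{Sk}. \tag{A.2}$$
In particular, $\|c^\circ\|_1\ge L/2\ge sM/2$.

**Step 2: an energy identity.** Put $t_j=a_j^\top h$ and $W=\sum_je_jt_j$. The formula for $h$ gives
$$\|h\|^2/\gamma+W=g^\top h. \tag{A.3}$$
For $j\in R$, the optimality conditions of the two problems give
$$p\bar\lambda e_j=\mathcal T_\lambda(a_j^\top\delta+t_j)-\mathcal T_\lambda(a_j^\top\delta).$$
Soft thresholding is nondecreasing and $1$-Lipschitz, so $e_jt_j\ge p\bar\lambda e_j^2$. Thus
$$W\ge p\bar\lambda\|e\|^2,\qquad \|h\|\le\gamma\|g\|. \tag{A.4}$$
If also $j\in T$, then $\mathcal T_\lambda$ has slope one within distance $\bar\lambda|c_j^*|$ of $a_j^\top\delta$. Therefore
$$e_jt_j\ge p^{-1}\min\{t_j^2/\bar\lambda,\ |c_j^*t_j|\}\qquad(j\in R\cap T). \tag{A.5}$$

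**Step 3: bounding the sampling error by the energy.** Define
$$u_j=c_j^*t_j,\qquad u_{\max}=\max_{j\in T}|u_j|,\qquad \Gamma=\bar\lambda M^2,$$
$$n(x)=p^{-1}\big|\{j\in R\cap T:|u_j|>x\}\big|,\qquad w(x)=\min\{x/\Gamma,1\}.$$
The minimum in (A.5) is at least $\min\{u_j^2/\Gamma,|u_j|\}\ge\int_0^{|u_j|}w$. Hence $W\ge\int_0^\infty w(x)n(x)\,dx$.

We have $g^\top h=\sum_{j\in T}u_j-p^{-1}\sum_{j\in R\cap T}u_j$. For $x>0$, the sets $\{j\in T:\pm u_j>x\}$ belong to $\mathcal Q$. So (A.1) gives
$$g^\top h\le\int_0^{u_{\max}}\big(\sqrt{2kn(x)}+2k\big)\,dx .$$
For $x\le\Gamma/S$, use $n(x)\le5S$. For larger $x$, use $\sqrt{2kn}\le wn/4+2k/w$, noting that the integral of $1/w$ over this range is at most $\Gamma\ln S+u_{\max}$. We obtain
$$g^\top h\le W/4+2k\Gamma(\ln S+2)+4ku_{\max}. \tag{A.6}$$

**Step 4: the radius of the oracle region.** The signed atoms $\operatorname{sgn}(c_j^*)a_j$, for $j\in T$, lie in one cap of radius $\theta$. With $t_0=\min_{j\in R\cap T}|t_j|$, this implies
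$$u_{\max}\le Mt_0+2\theta M\|h\|.$$
By (A.5),
$$W\ge\frac{\|c^\circ\|_1}{M}\min\{t_0^2/\bar\lambda,\ Mt_0\}\ge\frac s2(Mt_0-\Gamma).$$
Since $k\le s/64$, it follows that
$$4ku_{\max}\le4k\Gamma+\frac W4+8k\theta M\|h\|\le4k\Gamma+\frac W4+\frac{\|h\|^2}\gamma+16\gamma k^2\theta^2M^2 .$$
Combining this with (A.3) and (A.6) yields
$$W/\bar\lambda\le M^2\big(4k(\ln S+4)+32\beta\theta^2k^2\big).$$
Now $|R\cap T|\le5Sp$. By Cauchy–Schwarz and (A.4),
$$\|e_T\|_1\le\sqrt{5SW/\bar\lambda}=O\Big(M\sqrt{Sk\ln(2S)}+M\theta k\sqrt{\beta S}\Big). \tag{A.7}$$

**Step 5: coefficients outside the support.** Comparing $\tilde c$ with the zero vector gives $\|\tilde\delta\|\le\gamma$. For $j\notin T$ we have $e_j=\tilde c_j$, so $e_ja_j^\top\tilde\delta\ge\lambda|e_j|$. Hence
$$\lambda\|e_{T^c}\|_1-\gamma\|e_T\|_1\le(Ae)^\top\tilde\delta=(g-h/\gamma)^\top\tilde\delta\le2\gamma\|g\|.$$
Using (A.2), (A.7) and $M\le L/s$, we conclude that
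$$\frac{\|e\|_1}{L}=O\Big(\frac{\alpha\sqrt{Sk\ln(2S)}}s+\frac{\alpha\theta k\sqrt{\beta S}}s\Big).$$
For large $C$ this is at most $\varepsilon$.

The second conclusion follows from (A.2). For the third, (A.2) and (A.4) give $\|h\|\le7\gamma M\sqrt{Sk}\le\varepsilon\lambda L$. Finally,
$$\lambda L\le(Ac^*)^\top\delta=(b-\delta/\gamma)^\top\delta\le\|\delta\|.\qquad∎$$

### A.3. Proof of Lemma 2.1

We use [5, Theorem 1.1]. Consider a feasible linear program with $m$ variables, each restricted to an interval, and $D$ equations. With high probability, one can find a point of the box that satisfies the equations to within $\rho$ and has cost at most the optimum plus $\rho$. The time is $\tilde O(mD+D^{2.5})$, with logarithmic dependence on $1/\rho$, the magnitudes of the data, and the ratios of the interval lengths.

Write step 2 as the minimization of a separable convex function $\sum_i\varphi_i(x_i)$ over $x=(c,z)$, subject to $A_Rc+z=b$. Start from $(0,b)$. Every point of value at most $\gamma$ has coordinates bounded by $\alpha+2$.

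At the current point $x$, let $\bar\varphi_i\ge\varphi_i$ interpolate $\varphi_i$ linearly at the nodes $x_i$ and $x_i\pm2^l\rho$. Here $l=0,1,\dots$ runs until $2^l\rho\ge2(\alpha+2)$.

Let $x+v$ be the optimum. If $|v_i|\ge\rho$, some node lies between $x_i+v_i/2$ and $x_i+v_i$. Monotonicity of chord slopes then gives
$$\bar\varphi_i(x_i+v_i/2)-\varphi_i(x_i)\le\tfrac12\big(\varphi_i(x_i+v_i)-\varphi_i(x_i)\big).$$
If $|v_i|<\rho$, the same holds up to $\rho$ times the Lipschitz constant of $\varphi_i$ on this range.

Minimizing $\sum_i\bar\varphi_i$ is a linear program with one bounded variable per segment, so $m=\tilde O(|R|+D)$. Solve it as above and reset $z=b-A_Rc$. This halves the optimality gap, up to an error of $\rho$ times a polynomial in the parameters.

Take $\rho$ inverse polynomial and perform logarithmically many rounds. The objective is $p\bar\lambda$-strongly convex in $c$, so we obtain $\tilde c$ to any prescribed inverse polynomial accuracy. Put $\delta'=\gamma(b-A_Rc)$. Both claims follow because $\mathcal T_\lambda$ is $1$-Lipschitz. Repeating each round and keeping the best result reduces the failure probability to $\xi$. ∎

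## B. Proofs for EnSC

### B.1. Proof of Theorem 3.1

Put $\varepsilon_1=\varepsilon/10$ and $\xi=\varepsilon/(10N^2)$. Let $p$ be the smaller of $1$ and the right side of (2) for $\varepsilon_1$ and $\xi$. Use Lemma 2.1 with $\varepsilon'=\varepsilon_1\lambda/N$. Each sample can be generated by geometric jumps in expected time $\tilde O(1+pN)$. This gives the stated running time.

Let $P_j^\circ=|c_j^\circ|/\|c_j^*\|_1$, so that $\mathbb EP_j^\circ=P_j$. For each $j$, with probability at least $1-2\xi$,
$$\|\tilde P_j-P_j^\circ\|_1\le5\varepsilon_1,\qquad \|\delta_j'-\delta_j\|\le2\varepsilon_1\|\delta_j\|. \tag{B.1}$$
In the first bound, $2\varepsilon_1$ comes from the coefficients and $3\varepsilon_1$ from normalization.

For any set $V$ we therefore have $\mathbb E[\tilde P_j(V)-P_j^\circ(V)]\le5\varepsilon_1+2\xi\le\varepsilon$. This proves (a). The second bound in (B.1) proves (c).

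For (b), we may assume $p<1$. Fix $U$ with $|U|=u$. The sum $\sum_{j\in U}\sum_{i\notin U}P_j^\circ(i)$ has independent terms in $[0,1/(sp)]$, and its mean is $u\phi(U)\le u$. Condition (2) gives $sp\ge C\Lambda\ln 2/\varepsilon_1^2$. By Bernstein's inequality, the sum deviates from its mean by more than $\varepsilon_1u$ with probability at most
$$2\exp(-\varepsilon_1^2usp/3)\le2N^{-6u}.$$
There are at most $N^u$ sets of size $u$. A union bound over these sets and over the events (B.1) completes the proof. ∎

### B.2. Proof of Corollary 3.1

The slack in (3), together with part (c), excludes edges between subspaces. If a cluster split into several components, the smallest one, $U$, would contain at most half of the cluster and have $\tilde\phi(U)=0$. This contradicts (b). ∎

## C. Proofs of the Lower Bounds

### C.1. Isolating one pair

Let $U,V\subset\{0,1\}^m$, with $m=O(\log n)$, be an instance of Orthogonal Vectors. We may assume that it contains no zero vector. We may also assume that it has *at most one* orthogonal pair, for the following reason.

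Subsample $U$ and $V$ at rates $2^{-i}$ and $2^{-j}$, for all $0\le i,j\le\lceil\log_2n\rceil$. Suppose that a pair exists. For some $i$, with constant probability, exactly one vector of $U$ that has a partner survives. For some $j$, with constant probability, exactly one of its partners survives. If no pair exists, no subsample has one.

It thus suffices to repeat this experiment, run an algorithm for the promise problem with a time limit on every subsample, and accept if any run accepts. Including error reduction, this costs a polylogarithmic factor.

### C.2. Proof of Theorem 4.1

Take $N=2n$ and define
$$\chi=\log_2N,\qquad k=\Big\lceil\frac{\chi^3s}{\theta\sqrt S}\Big\rceil,\qquad n_0=2k\Big\lfloor\frac S{8k}\Big\rfloor,$$
$$\tau=n_0^{-1/2},\qquad\omega=\theta/\chi,\qquad\nu=(4m+1)\chi\tau,\qquad\varrho=\sqrt{\lambda/(12\gamma)} .$$
By the assumptions on the exponents, $S/k$, $S/s$ and $\omega/\nu$ are each at least a positive power of $N$. Also $n_0=\Theta(S)$, $k\omega^2\ge1$ and $\omega\to0$.

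**The dataset.** We use orthonormal vectors $e_0,e_1,e_2$ and three further orthogonal blocks of coordinates.

In the first block, pad $(1,u)$ and $(1,-2v)$ in separate extra coordinates to have length $\sqrt{4m+1}$, and normalize. This gives unit vectors with
$$\hat u^\top\hat v=\frac{1-2u^\top v}{4m+1}.$$
Each of the other two blocks contains $N$ unit vectors, called *tags*, with pairwise inner products at most $\varrho^2$ in magnitude. Normalized random sign vectors in dimension $O(\log N)$ have this property with high probability.

Every data point has the form $\sqrt{1-\|y\|^2}\,e_0+y$ with $y\perp e_0$. There are three kinds.

* **Readouts.** There are $n_0/2$ copies each of $r_+$ and $r_-$, which have $y=\pm\tau e_1$.

* **Keys.** There are $\lfloor N/(4n_0)\rfloor$ groups. A group $G$ has its own tag $z'_G$ in the second block and encodes $n_0/k$ vectors $v\in V$. Each $v$ contributes $k$ copies of the point $a_v$ with
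$$y_v=\zeta(e_1+e_2+z_G')+\nu\hat v .$$
The number $\zeta=\Theta(\omega)$ is chosen below.

* **Queries.** The remaining points, at least $n$ of them, encode the vectors $u\in U$. Each has its own tag $z_u$ in the third block, and
$$y_u=\omega\big(\varrho e_2+\varrho\hat u+\sqrt{1-2\varrho^2}\,z_u\big).$$

Unused places are filled with all-ones Boolean vectors. One dataset encodes all of $U$ and $\Theta(N/k)$ vectors of $V$, so $O(k)$ datasets cover the instance.

**A query without a partner.** First use only the readouts as dictionary. By (1), they receive equal coefficients $L_0/n_0$, and the oracle point is $\delta^0=\delta_0e_0+\gamma y_u$. Here
$$\delta_0=\gamma\big(\sqrt{1-\omega^2}-L_0\sqrt{1-\tau^2}\big),\qquad \delta_0\sqrt{1-\tau^2}=\lambda+\bar\lambda L_0\tau^2 .$$
Thus $L_0=1-\lambda/\gamma+o(1)$ and $\delta_0=\lambda+O(\tau^2)$, independently of $u$.

Choose $\zeta$ so that
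$$\delta_0\sqrt{1-3\zeta^2-\nu^2}+\gamma\varrho\omega\zeta=\lambda .$$
For $\zeta=O(\omega)$, the difference of the two sides is $\gamma\varrho\omega\zeta-\frac32\lambda\zeta^2+o(\omega^2)$. So there is a root $\zeta=(2\gamma\varrho/(3\lambda)+o(1))\omega$.

With $E=\gamma\varrho\chi\omega\tau$, every key now satisfies
$$a_v^\top\delta^0-\lambda=E(1-2u^\top v). \tag{C.1}$$
Every other query $q'$ satisfies
$$q'^\top\delta^0-\lambda\le-\tfrac12\lambda\omega^2+3\gamma\varrho^2\omega^2+o(\omega^2)=-\big(\tfrac14\lambda-o(1)\big)\omega^2. \tag{C.2}$$
All these inner products are $\lambda+o(1)$, so the opposite cap contains no data.

If $u$ has no partner, then (C.1) and (C.2) show that the remaining points do not change the solution. Hence $P_u$ gives probability $1/2$ to the copies of $r_+$.

**A query $q$ with the unique partner $v$.** We seek a solution with total weight $L$ on the copies of $r_-$ and total weight $H$ on the copies of $a_v$. Its oracle point would be $\delta=\gamma(q-Lr_--Ha_v)$.

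For $0\le H=O(\chi\tau/\omega)$, define $L$ by the optimality condition
$$r_-^\top\delta=\lambda+2\bar\lambda L\tau^2 .$$
Then $L=L_0+o(1)$. The part of $\delta$ orthogonal to $e_0$ is $\gamma(y_u+L\tau e_1-Hy_v)$. In particular,
$$e_1^\top\delta=\gamma(L\tau-H\zeta)=O(\chi\tau).$$
The equation defining $L$ then gives $e_0^\top\delta=\delta_0+O(\chi\tau^2)$. By (C.1), every key satisfies
$$a_{v'}^\top\delta-\lambda=E(1-2u^\top v')-\gamma H\,y_v^\top y_{v'}+O(\omega\tau). \tag{C.3}$$

For $v'=v$, optimality requires (C.3) to equal $\bar\lambda H/k$. We have $\gamma\|y_v\|^2+\bar\lambda/k=\Theta(\omega^2)$ and $\omega\tau=o(E)$. By continuity there is a solution $H=\Theta(\chi\tau/\omega)$.

We now check that all other points lie outside the oracle region.

* For the other keys, $y_v^\top y_{v'}\ge\zeta^2-\nu^2>0$, so (C.3) is at most $-E/2$.
* For the other readouts, $r_+^\top\delta-\lambda=O(\tau^2)+2\tau e_1^\top\delta=-\Theta(\chi\tau^2)$.
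* For the other queries, the left side of (C.2) changes by $O(\chi\omega\tau)=o(\omega^2)$.

The opposite cap again contains no data. Thus (1) holds, and $P_u$ gives probability zero to the copies of $r_+$.

**Every solution is spread.** For a query, in either case, the total weight is $\Theta(1)$ and the support has size at most $n_0\le S$. Each coefficient is $O(1/S)$ or equals $H/k=O(1/(\chi s))$. Moreover $\|\delta\|^2=\lambda^2+O(\omega^2)$, so the radius is $O(\omega)\le\theta$.

The readouts, and each group of keys, form a set of $n_0$ points with diameter at most $2\nu$. For any of these points, apply Proposition 2.1 with $\lfloor1/(9\nu^2)\rfloor$ neighbors. The total weight is $\Theta(1)$, the coefficients are $O(\nu^2)=o(1/s)$, and the radius is $O(\nu)\le\theta$. Points outside the set are at distance $\Omega(\omega)$ from both the given point and its negative. The support therefore stays inside the set and has size at most $S$.

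**Finite precision.** All the inequalities needed above have inverse polynomial slack. By strong convexity of $f$, they persist when each point is replaced by a rational unit vector within distance $N^{-c}$, for a large constant $c$. The probabilities change by $o(1)$. Stereographic projection provides such vectors with $O(\log N)$ bits per coordinate.

**The reduction.** Suppose that the algorithm in the theorem exists. For a query without a partner, it outputs a copy of $r_+$ with probability at least $3/10-o(1)$. For a query with a partner, it does so with probability at most $1/5$. Thus $O(\log N)$ independent runs classify all queries with high probability.

The datasets have total size $\tilde O(kN)$, which is truly subquadratic. The runs take total time
$$\tilde O\big(kN^{2-\eta}\theta\sqrt S/s\big)=\tilde O(N^{2-\eta}).$$
Neither exponent depends on the constant in $m=O(\log n)$. This contradicts OVH. ∎

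Corollary 4.1 follows by taking $\sigma'=1$ and $\vartheta=0$ for $\sigma\ge1/2$. Decreasing $\sigma$ only enlarges the class of datasets. The upper bound is Theorem 3.1 with $S=N$ and $\theta=\pi/2$, recalling that $p\le1$.

### C.3. Proof of Theorem 4.2

Let $U,V$ have at most one orthogonal pair. Put $\chi=\log_2n$ and $t=\lceil\sqrt m\rceil$. Let $K$ be the smallest power of $4$ that is at least $\chi^{2B+6}$, and let $q\in(K,2K]$ be prime.

**Containment with a gap.** This step is the construction of [2], which is based on the protocol of [1]. Arrange each Boolean vector $u$ in a $t\times t$ array, padding with zeros. Let $u_i$ be the polynomial over $\mathbb F_q$ of degree less than $t$ that interpolates row $i$ at $1,\dots,t$.

Let $\mathcal P$ be the set of the $q^t$ polynomials of degree less than $2t$ that vanish at $1,\dots,t$. Since $q>t$, the vectors $u$ and $v$ are orthogonal exactly when $\sum_iu_iv_i\in\mathcal P$.

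Fix $F\subset\mathbb F_q$ of size $K$ and put $\Omega=F\times\mathbb F_q^t$. For $P\in\mathcal P$ define
$$J_u=\{(z,u_1(z),\dots,u_t(z)):z\in F\},$$
$$J_{v,P}=\Big\{(z,w)\in\Omega:\sum_iw_iv_i(z)=P(z)\Big\}.$$
If $P=\sum_iu_iv_i$, then $J_u\subset J_{v,P}$. Otherwise $|J_u\cap J_{v,P}|\le2t$. Also $|J_u\cap J_{u'}|\le t$ for $u\ne u'$.

**Subspaces.** Let $d$ be the smallest power of $4$ that is at least $K|\Omega|$. Enlarge each $J_{v,P}$ to a set $I$ of size $d$, using elements outside $\Omega$. For these elements, take part of the graph of a polynomial of degree at most $2\chi$ over a prime field of size in $(d,2d]$. Use a different polynomial for each pair $(v,P)$.

Distinct enlarged sets share at most $|\Omega|+2\chi\le2d/K$ elements. Let $\mathcal S_I$ be the coordinate subspace on $I$, and let $\Pi_I$ be the projection onto it.

**Points.** There are two orthonormal bases of $\mathbb R^d$ whose entries and mutual inner products all equal $\pm d^{-1/2}$. For $d=4$, take the columns of the normalized Sylvester–Hadamard matrix, and those of the same matrix with its first row negated. For larger $d$, take tensor powers.

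Place these $2d$ *basis points* in each $\mathcal S_I$, and multiply their coordinates by random signs that are independent across coordinates and across $I$. For each $u$, add two copies of $x_u=K^{-1/2}\mathbf 1_{J_u}$. Set
$$\gamma=\sqrt d,\qquad \lambda=\frac{\sqrt d}{\sqrt d+1},\qquad\text{so that}\quad \bar\lambda/\lambda=d^{-1/2}.$$
All numbers are rational, $N\le n^{1+o(1)}$, and $D=n^{o(1)}$.

The true subspaces are the $\mathcal S_I$, together with the lines through those $x_u$ that lie in no $\mathcal S_I$. Their number is $|U|+|V||\mathcal P|$, less one if an orthogonal pair exists. It remains to verify the promises.

Put $\rho=\sqrt{2t/K}$. Every data point $y\notin\mathcal S_I$ has $\|\Pi_Iy\|\le\rho$. By Hoeffding's inequality, with probability $1-o(1)$,
$$|x^\top y|\le\chi\|\Pi_Iy\|/\sqrt d \tag{C.4}$$
for every $I$, every basis point $x$ of $\mathcal S_I$, and every data point $y$ that is not a basis point of $\mathcal S_I$.

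**Copies of $x_u$.** With its twin as dictionary, $x_u$ has a nonzero coefficient. Its oracle point is parallel to $x_u$ and has norm at most $1$. If $x_u\in\mathcal S_I$, then (C.4) places the basis points outside the oracle region, so they change nothing.

Thus $\kappa_j=1$, the right side of (3) is at least $1/2$, and the left side is at most $\rho$.

**Basis points.** Let $x$ be a basis point of $\mathcal S_I$. The other basis is always in its dictionary. Hence $\kappa_j\ge d^{-1/2}$, and the right side of (3) is at least $1/(2\sqrt d)$.

First use only the other basis points as dictionary. Equation (1) is satisfied by coefficients of magnitude $\bar\lambda/(\sqrt d+\bar\lambda)$ on the whole of the other basis. The oracle point $\delta^0$ is parallel to $x$, and
$$\frac1{\sqrt d+1}<\frac\lambda{\|\delta^0\|}<\frac1{\sqrt d}. \tag{C.5}$$
If $\mathcal S_I$ contains no $x_u$, its graph is therefore complete bipartite. By (C.4), the left side of (3) is at most $\chi\rho/\sqrt d$.

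Now suppose that $x_u\in\mathcal S_I$. By (1), the oracle point $\delta$ for the dictionary within $\mathcal S_I$ minimizes
$$\frac{\|\delta-\gamma x\|^2}{2\gamma}+\frac1{2\bar\lambda}\sum_i\mathcal T_\lambda(a_i^\top\delta)^2 .$$
Put $\iota=\chi^2/\sqrt d=o(1)$ and consider
$$\delta'=\gamma(1-2\iota)\big(x-(x^\top x_u)x_u\big).$$
This vector is orthogonal to $x_u$. By (C.4), its inner product with any other basis point of $\mathcal S_I$ has magnitude at most $(1-2\iota)(1+\iota)\le\lambda$. The sum above therefore vanishes at $\delta'$, and
$$\|\delta-\gamma x\|\le\|\delta'-\gamma x\|\le3\gamma\iota .$$
Since $\delta-\gamma x\in\mathcal S_I$, every data point $y\notin\mathcal S_I$ has $\mu(y,\delta)\le8\chi^2\rho/\sqrt d$.

In all cases, the ratio of the left side of (3) to its right side is at most $16\chi^2\rho$. For large $n$ this is at most $(\log N)^{-B}$.

**Connectedness when $x_u\in\mathcal S_I$.** Over either basis, the numbers $\sqrt{Kd}\,x^\top x_u$ are integers whose squares have mean $K$. For a fixed $x$, this integer is a sum of $K$ random signs. Its magnitude equals $\sqrt K$ with probability $O(K^{-1/2})$.

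So, with probability $1-o(1)$, the magnitudes are not all equal in either basis. Each basis then contains a point $x$ with
$$|x^\top x_u|\le\frac{\sqrt K-1}{\sqrt{Kd}}\le\frac1{\sqrt d+1}.$$
By (C.5), this point keeps its edges to the whole of the other basis. Hence all $2d$ basis points are connected.

Some basis point also has $|x^\top x_u|\ge d^{-1/2}$. By (C.5), it receives an edge to a copy of $x_u$, and the two copies are adjacent. The cluster is therefore connected.

All the promises hold with probability $1-o(1)$. Counting the components in time $N^{2-\eta}D^{O(1)}$ would decide the instance in time $n^{2-\eta+o(1)}$, where we may assume $\eta<1$. This contradicts OVH. ∎

## D. Relation with Prior Work

The oracle point, the oracle region and condition (3) are due to [18]. The closest link between subsampling and the $\ell_2$ penalty is that of Chen, Li and You [7]. They showed that dropping atoms at random adds an $\ell_2$ term to the *expected objective*. Theorem 2.1 instead compares the minimizer for one sample with the minimizer for the full dictionary.

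Solving a program on a random subset of its constraints is the basis of Clarkson's method [8]. Inequality (A.1) is a standard relative deviation bound of the kind studied in [12]. Reducing separable convex minimization to linear programming goes back to [10].

Quadratic lower bounds from Orthogonal Vectors are known for kernel methods [4] and attention [3] at high accuracy. The set system in Appendix C.3 comes from [1, 2]. The parts that we believe to be new are the sampling rate (2), the matching construction in Appendix C.2, and the realization of that set system as a correctly clustered EnSC instance.
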